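# Consistency and Inconsistency of Variance-Normalized Spectral Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implementations of spectral learning often divide each row and column of the empirical Hankel matrix by $\sqrt{\text{count}+\kappa}$. We ask whether this is consistent when $\kappa$ is fixed and the basis contains every prefix and suffix seen at least $r$ times. For whole-string statistics from a rational stochastic language, the answer depends on the tail exponent $\theta$ of the language. Unless $\theta/(1-\theta)$ is a positive integer, the operator-norm error of the normalized matrix converges to an explicit noise floor. The floor is zero for $\theta<1/2$. For $\theta>1/2$ and $r=1$ it is $\sqrt{k/((1+\kappa)(k+\kappa))}$, where $k=\lfloor\theta/(1-\theta)\rfloor$. Barring ties, the method with the correct number of states is consistent exactly when every canonical correlation of the language exceeds the floor. With $\kappa=5$, $r=1$ and $m$ samples from a simple two-state HMM, its output converges to fair coin tossing for every model size up to $m^{5/7}$. Omitting strings seen only once from the SVD restores consistency for every rational stochastic language.

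## 1 Consistency of the Normalized Spectral Method

Let $A=\langle\alpha_0,\alpha_\infty,\{A_\sigma\}_{\sigma\in\Sigma}\rangle$ be a weighted automaton with $n$ states over a finite alphabet, computing $f(x)=\alpha_0^\top A_x\alpha_\infty$. To learn $f$ from $m$ strings, Balle et al. [2014, supplement, Section 2.1] multiply each row and column of the empirical Hankel matrix by $\sqrt{m/(\text{count}+\kappa)}$ before taking its SVD. They set $\kappa=5$, following Cohen et al. [2013].

On a fixed basis this scaling does not affect consistency. Without the scaling, Denis et al. [2014] showed that the empirical Hankel matrix concentrates however large the basis is. We ask whether one can both normalize and let the basis grow with the sample. Unless stated otherwise, we work under the following conditions.

**Assumption 1.** The function $f$ is a probability distribution on $\Sigma^*$, the automaton $A$ is minimal, and the sample $X_1,\dots,X_m$ is i.i.d. from $f$. The constant $\kappa\ge0$ and the integer cutoff $r\ge1$ do not depend on $m$.

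The weights of $A$ may be negative. In particular, the distribution of every almost surely terminating HMM is covered.

We first describe the method. Write $p(u)=f(u\Sigma^*)$ and $s(v)=f(\Sigma^*v)$, and let $\lambda$ be the empty string. Let $c(x)$, $a(u)$ and $b(v)$ count the sample strings that equal $x$, begin with $u$, and end with $v$. The basis is $P=\{u:a(u)\ge r\}$ and $S=\{v:b(v)\ge r\}$. For $w\in\Sigma\cup\{\lambda\}$, the normalized Hankel matrices and their population versions are

$$
\hat N_w(u,v)=\frac{c(uwv)}{\sqrt{(a(u)+\kappa)(b(v)+\kappa)}},\qquad N_w(u,v)=\frac{f(uwv)}{\sqrt{p(u)s(v)}} .
$$

We set $\hat N_w=0$ outside $P\times S$, read $0/0$ as $0$, and view all these matrices as operators on $\ell^2(\Sigma^*)$. Write $\hat N=\hat N_\lambda$ and $N=N_\lambda$, with singular values $\hat\rho_i$ and $\rho_i$ in decreasing order. The nonzero values $1=\rho_1\ge\dots\ge\rho_n$ are the *canonical correlations* of a pair $(u,v)$ drawn with probability proportional to $f(uv)$.

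Given a model size $d$, let $\hat R$ be the pseudoinverse of a rank-$d$ truncated SVD of $\hat N$. Put $\hat h_P=\sqrt{1+\kappa/m}\,\hat Ne_\lambda$ and $\hat h_S=\sqrt{1+\kappa/m}\,\hat N^\top e_\lambda$. The spectral method [Hsu et al., 2009, Bailly et al., 2009], run on the normalized matrices, returns an automaton with at most $d$ states computing

$$
\hat f(x_1\cdots x_\ell)=\hat h_S^\top\hat R\,\hat N_{x_1}\hat R\cdots\hat N_{x_\ell}\hat R\,\hat h_P. \tag{1}
$$

We call the method *consistent* if $\hat f(x)\to f(x)$ in probability for every $x$. For $y>0$, let $f_y$ be the population version of (1) in which only the singular values $\rho_i>y$ are kept.

Two quantities govern the answer. The first is the tail exponent

$$
\theta=\inf\Big\{t>0:\sum_x f(x)^t<\infty\Big\},
$$

which we will show is less than $1$. Informally, $1/\theta$ is the Zipf exponent of $f$. We put

$$
k=\lfloor\theta/(1-\theta)\rfloor,\qquad \gamma_j=\theta-j(1-\theta).
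$$

The second quantity depends only on $\kappa$ and $r$. For a finite tree $T$, let $M_T$ be its adjacency matrix with the row and column of each vertex $z$ divided by $\sqrt{\max\{\deg z,r\}+\kappa}$. Let $\tau_j$ be the largest value of $\|M_T\|$ over trees with at most $j$ edges, so that $\tau_0=0$. For $j\geq1$, Lemma 1.6 gives

$$
\tau_j=\sqrt{\frac{j}{(1+\kappa)(j+\kappa)}}\quad\text{if } r=1,\qquad\qquad \tau_j=\frac{\sqrt j}{r+\kappa}\quad\text{if } r\ge j .
$$

Limits of random quantities and $o(1)$ terms are in probability as $m\to\infty$, and "w.h.p." means with probability tending to one.

**Theorem 1.** *Under Assumption 1 the following hold.*

*(a) We have $\|\hat N-N\|\le\tau_k+o(1)$ and $\rho_i-o(1)\le\hat\rho_i\le\max\{\rho_i,\tau_k\}+o(1)$ for every $i$.*

*(b) If $\theta/(1-\theta)$ is not a positive integer, then $\|\hat N-N\|\to\tau_k$, and $\hat\rho_i\to\max\{\rho_i,\tau_k\}$ for every fixed $i$.*

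*(c) If $j\ge1$, $\gamma_j>0$ and $\tau_{j-1}<y<\tau_j$, then $\hat N$ has $m^{\gamma_j+o(1)}$ singular values above $y$.*

**Theorem 2.** *Under Assumption 1 the following hold.*

*(a) If $d=n$ and $\rho_n>\tau_k$, the method is consistent. The inequality holds whenever $\theta<1/2$.*

*(b) Let $d\ge n$, possibly depending on the sample, satisfy $\log d/\log m\to\beta$. Suppose that $\gamma_{j+1}<\beta<\gamma_j$ for some $j\ge1$, and that no $\rho_i$ equals $\tau_j$. Then $\hat f(x)\to f_{\tau_j}(x)$ for every $x$, and the method is consistent if and only if $\rho_n>\tau_j$.*

A bounded model size corresponds to $\beta=0$ and $j=k$. The method then loses exactly the directions whose canonical correlation is below $\tau_k$. We do not determine the limits in the boundary cases excluded above, and we do not treat substring statistics.

The closest results for normalized matrices concern random graphs with independent edges. Chaudhuri et al. [2012] and Qin and Rohe [2013] use the same scaling. Their bounds need the smoothing constant plus the minimum expected degree to be at least logarithmic in the size of the graph. Le et al. [2017] remove the logarithm for a related regularization, with a constant comparable to the maximal expected degree. Neither regime includes a fixed $\kappa$ here, since expected counts range from $o(1)$ to $m$. Moreover, each string contributes a whole antidiagonal of dependent entries.

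Zhang and Rohe [2018] showed that small trees create spurious eigenvalues of the unregularized graph Laplacian. The value $1/\sqrt{1+\kappa}$, which is $\lim_j\tau_j$ for $r=1$, appears in the link between regularized Laplacians and the Bethe Hessian [Dall'Amico et al., 2020]. The thresholds $\gamma_j=0$ are analogues of those of Erdős and Rényi [1960] for the appearance of trees. To our knowledge, the exact error and the resulting consistency threshold for Hankel matrices are new.

We begin the proof with some consequences of minimality. Below, $C$ denotes a constant that may change between occurrences. It may depend on $A$, $\kappa$, $r$ and fixed exponents, but not on $m$ or $\epsilon$. The symbol $\asymp$ denotes equality up to such constants.

**Lemma 1.1.** *There are strings $u_1,\dots,u_n,v_1,\dots,v_n$ such that*

$$
p(u)\asymp\|\alpha_0^\top A_u\|,\qquad s(v)\asymp\|A_v\alpha_\infty\|,\qquad \|A_w\|\asymp\max_{i,j}f(u_iwv_j). \tag{2}
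$$

*For $t>0$, the series $\sum_w\|A_w\|^t$ converges if and only if $\sum_xf(x)^t$ does. We have $\theta<1$, and $\sum_{|w|=\ell}\|A_w\|$ decays exponentially in $\ell$. Furthermore,*

$$
f(uv)\le\sum_w f(uwv)\le Cp(u)s(v). \tag{3}
$$

*For $t\in(\theta,1)$, $\epsilon>0$ and $q\ge1$,*

$$
\#\{u:p(u)>\epsilon\}\le C\epsilon^{-t},\qquad \sum_{u:\,p(u)\le\epsilon}p(u)^q\le C\epsilon^{q-t}, \tag{4}
$$

*with $C$ independent of $q$, and likewise for $s$. Finally, $N$ is Hilbert–Schmidt of rank $n$, and $f_y=f$ if and only if $y<\rho_n$.*

**Proof.** By minimality we can choose the $u_i$ and $v_j$ so that $\{\alpha_0^\top A_{u_i}\}$ and $\{A_{v_j}\alpha_\infty\}$ are bases. The function $z\mapsto\sum_v|z^\top A_v\alpha_\infty|$ is finite on the first basis and vanishes only at zero. It is therefore a norm on $\mathbb R^n$, and its value at $z^\top=\alpha_0^\top A_u$ is $p(u)$. The same argument applies to $s$. Also, $M\mapsto\max_{i,j}|\alpha_0^\top A_{u_i}MA_{v_j}\alpha_\infty|$ is a norm on matrices. Equivalence of norms gives (2), and hence the claim about the two series.

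Taking $t=1$, we find $\ell\geq1$ with $\sum_{|w|=\ell}\|A_w\|<1$. The same inequality holds when the norms are raised to some power $t<1$. Submultiplicativity now gives both exponential decay and $\theta<1$.

Inequality (3) follows from (2) and $\sum_w\|A_w\|<\infty$. Both bounds in (4) follow from $\sum_up(u)^t<\infty$.

Let $L_P$ and $L_S$ have rows $\alpha_0^\top A_u/\sqrt{p(u)}$ and $(A_v\alpha_\infty)^\top/\sqrt{s(v)}$. They have rank $n$, and they are Hilbert–Schmidt by (2). Since $N_w=L_PA_wL_S^\top$ and $L_S^\top N^+L_P=I$, we get $f_y=f$ for $y<\rho_n$. For $y\ge\rho_n$, the function $f_y$ is computed by an automaton with fewer than $n$ states, so it differs from $f$. □

We also need a converse to (4): there are many rare prefixes and suffixes that can follow one another. This requires an argument, because $\|A_uA_v\|$ can be much smaller than $\|A_u\|\|A_v\|$.

**Lemma 1.2.** *Suppose $\theta>0$ and let $\eta>0$. For every small enough $\epsilon$ there is a nonempty bipartite graph, on a set $U$ of prefixes of one common length and a set $V$ of suffixes of one common length, such that:*

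1. *every vertex has degree at least $\epsilon^{-\theta+\eta}$;*
2. *every edge $(u,v)$ satisfies $f(uv)\ge\epsilon^{2+\eta}$;*
3. *all the values $p(u)$, $u\in U$, and $s(v)$, $v\in V$, lie in $[\epsilon^{1+\eta}/C,\epsilon]$.*

**Proof.** Choose $C_0$ such that $p(u_iw)$ and $s(wv_j)$ are always at most $C_0\|A_w\|$, and put $\xi=\epsilon/C_0<1$. Let $W$ consist of the strings $w$ such that $\|A_w\|\le\xi$ and no proper prefix of $w$ has this property. By Lemma 1.1, these strings have length at most $C\log(1/\xi)$, and $|W|\le C\xi^{-t}$ for any fixed $t>\theta$. We claim that

$$
\sum_{w,w'\in W}\|A_{ww'}\|^\theta\ge1. \tag{5}
$$

Otherwise the same finite sum is below $1$ for some exponent $t'\in(0,\theta)$. Greedy parsing writes every string as a concatenation of pairs $ww'$ from $W$, followed by a remainder from a finite set. Submultiplicativity would then give $\sum_x\|A_x\|^{t'}<\infty$, contradicting the definition of $\theta$.

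Every term of (5) is at most $\xi^{2\theta}$, and the terms below $1/(2|W|^2)$ contribute at most $1/2$. So at least $\xi^{-2\theta}/2$ pairs satisfy $\|A_{ww'}\|\ge\xi^{2t/\theta}/C$. By (2), each such pair has indices $i,j$ with $f(u_iww'v_j)\ge\xi^{2t/\theta}/C$.

Keep the pairs with the most common value of $(i,j,|w|,|w'|)$, and join $u_iw$ to $w'v_j$ for each of them. This graph has at least $\xi^{-2\theta}/(C\log^2(1/\xi))$ edges and at most $2|W|$ vertices. It therefore has a nonempty subgraph of minimum degree at least $\xi^{t-2\theta}/(C\log^2(1/\xi))$. Taking $t$ close to $\theta$ gives items 1 and 2. Item 3 follows from the choice of $\xi$ and from (3). □

The next lemma locates the error. Fix $t\in(\theta,1)$ and $0<\delta<(1-t)/2$, and set $\epsilon=m^{\delta-1}$. Then

$$
m\epsilon^{2-t}\le m^{t-1+2\delta}\to0. \tag{6}
$$

Call a prefix $u$ *rare* if $p(u)\le\epsilon$ and *frequent* otherwise, and classify suffixes in the same way using $s$. Let $N'$ be the frequent-by-frequent block of $N$, and let $F$ be the rare-by-rare block of $\hat N$, both padded with zeros.

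Choose $L=O(\log m)$ with $\Pr(|X_1|>L)\le m^{-2}$. All frequent prefixes and suffixes have length at most $L$, and w.h.p. so do all sample strings.

**Lemma 1.3.** *We have $\|N-N'\|\to0$ and $\|\hat N-N'-F\|\to0$. Consequently, up to a uniform $o(1)$ error, the singular values of $\hat N$ are obtained by merging those of $N$ and $F$.*

**Proof.** The first limit holds because $N$ is Hilbert–Schmidt. The last statement follows from the two limits and Weyl's inequality, since $N'$ and $F$ use disjoint rows and disjoint columns.

For the second limit we use the matrix Bernstein inequality [Tropp, 2012, Theorem 1.6]. It states that independent centered $d_1\times d_2$ matrices $Z_i$ with $\|Z_i\|\le B$ satisfy

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{\nu+By/3}\Big),
$$

where $\nu=\max\{\|\sum_i\mathbb EZ_iZ_i^\top\|,\|\sum_i\mathbb EZ_i^\top Z_i\|\}$.

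Take deterministic weights $\omega(u,v)\ge0$ supported on $|u|,|v|\le L$, so that the dimensions are polynomial in $m$. The matrix with entries $\omega(u,v)\mathbf 1[X_i=uv]$ has at most one nonzero entry in each row and column. Hence the matrix with entries $\omega(u,v)(c(uv)-mf(uv))$ tends to zero in norm whenever the three quantities

$$
\max_{u,v}\omega(u,v),\qquad \max_u\,m\sum_vf(uv)\omega(u,v)^2,\qquad \max_v\,m\sum_uf(uv)\omega(u,v)^2 \tag{7}
$$

are bounded by a negative power of $m$.

By (4) and the Chernoff bound, $(a(u)+\kappa)/(mp(u))\to1$ uniformly over frequent prefixes, and similarly for suffixes. In particular, w.h.p. they all belong to the basis.

On the frequent-by-frequent block take $\omega=1/(m\sqrt{p(u)s(v)})$. All three quantities in (7) are at most $m^{-\delta}$, and the mean matrix is $N'$. The corresponding block of $\hat N$ is obtained from the matrix $\omega(u,v)c(uv)$ by diagonal scalings that tend to the identity. It therefore equals $N'+o(1)$.

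For frequent $u$ and rare $v$, w.h.p. we have $0\le\hat N(u,v)\le2c(uv)/\sqrt{mp(u)}$, because $b(v)\ge1$ whenever $c(uv)>0$. The norm is monotone on nonnegative matrices, so it suffices to consider $\omega=1/\sqrt{mp(u)}$. The first quantity in (7) is at most $m^{-\delta/2}$. By (3) and (4), the other two are bounded by

$$
C\sum_{v\text{ rare}}s(v)\le C\epsilon^{1-t}\qquad\text{and}\qquad C\epsilon\,\#\{u\text{ frequent}\}\le C\epsilon^{1-t}.
$$

The squared Frobenius norm of the mean matrix is at most

$$
Cm\sum_up(u)\sum_{v\text{ rare}}s(v)^2\le Cm\epsilon^{2-t},
$$

which tends to zero by (6). So this block tends to zero, and the rare-by-frequent block is handled symmetrically. □

The block $F$ need not tend to zero. However, it decomposes into trees, even though one string can contribute many of its entries.

**Lemma 1.4.** *Let $j\ge1$ and $\eta>0$. If $t-\theta$ and $\delta$ are small enough, then w.h.p. $F$ has at most $m^{\gamma_j+\eta}$ singular values above $\tau_{j-1}$. In particular, if $\gamma_j<0$, they can be chosen so that w.h.p. $\|F\|\le\tau_{j-1}$.*

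**Proof.** Let $G$ be the bipartite multigraph with an edge $(u,v)$, labelled $i$, for every factorization $X_i=uv$ into a rare prefix and a rare suffix. Write $\bar u$ for the shortest rare prefix of $u$, and $\bar v$ for the shortest rare suffix of $v$. All edges labelled $i$ give the same pair $(\bar u,\bar v)$, and $X_i\in\bar u\Sigma^*\bar v$. Let $\bar G$ be the multigraph with this single edge for each label that occurs in $G$.

Different labels contribute independently to $\bar G$. By (3), a given label joins given vertices $u,v$ with probability at most $Cp(u)s(v)$. Consider a fixed connected bipartite multigraph with $e$ edges and $g$ vertices, its two sides being specified. By (4), its expected number of copies in $\bar G$ is at most

$$
(Cm)^e\prod_zC\epsilon^{\deg z-t}=C^{e+g}m^e\epsilon^{2e-gt}. \tag{8}
$$

For a cycle, including a double edge, this is $(C^2m\epsilon^{2-t})^e$. Summing over $e\ge2$ and using (6), we see that w.h.p. $\bar G$ is a forest.

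Edges of $G$ that share a vertex have different labels. So the map $u\mapsto\bar u$, $v\mapsto\bar v$ sends every path or cycle of $G$ to a walk in $\bar G$ whose consecutive edges are distinct. In a forest, such a walk never returns to its start. Thus $G$ is also a forest, and the map is injective on each of its components.

It follows that $F$ is a direct sum of blocks indexed by the components $T$ of $G$. A nonzero entry has $c(uv)=1$, $a(u)\ge\max\{\deg u,r\}$ and $b(v)\ge\max\{\deg v,r\}$. So the block of $T$ has norm at most $\|M_T\|$.

The number of singular values above $\tau_{j-1}$ is therefore at most the number of edges in components with at least $j$ edges. The label of any such edge lies on a $j$-edge subtree of $\bar G$, and w.h.p. each label occurs at most $L+1$ times in $G$. By (8), the expected number of $j$-edge subtrees of $\bar G$ is at most $Cm^{t-j(1-t)+2j\delta}$. Markov's inequality completes the proof. □

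We now show that the extremal trees occur as often as this bound allows.

**Lemma 1.5.** *If $j\ge1$ and $0<\beta<\gamma_j$, then w.h.p. $\hat\rho_d\ge\tau_j$ for all $d\le m^\beta$.*

**Proof.** Let $T$ attain $\tau_j$. Since $\gamma_j$ decreases with $j$, we may assume that $T$ has exactly $j$ edges. Take the graph of Lemma 1.2 with $\epsilon=1/m$ and a small $\eta<\theta/2$. A *copy* is an injective homomorphism of $T$ into this graph.

A string *touches* $u\in U$ if it begins with $u$, and touches $v\in V$ if it ends with $v$. Each string touches at most one vertex on each side. Call a copy *good* if $c(uv)\ge1$ on all its edges and the image of each vertex $z$ is touched by exactly $\max\{\deg z,r\}$ sample strings.

We first bound the expected number of good copies from below. A random string touches a given vertex with probability between $\pi=m^{-1-\eta}/C$ and $1/m$. Call two vertices *close* if it touches both with probability above $\pi/(2j)$. Each vertex is close to at most $Cm^\eta$ others. Embedding $T$ one vertex at a time therefore gives at least $(m^{\theta-\eta}-Cm^\eta)^{j+1}$ copies with no close pair.

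Such a copy is good if the following three events occur:

- each of its $j$ edge strings $uv$ is drawn exactly once;
- for each $z$, exactly $(r-\deg z)_+$ sample strings touch the image of $z$ and no other vertex of the copy;
- no other sample string touches the copy.

The classes of strings involved are disjoint, and each class in the second item has probability at least $\pi/2$. With $q=\sum_z(r-\deg z)_+$, the multinomial formula bounds the probability from below by

$$
C^{-1}m^{j+q}(m^{-2-\eta})^j(\pi/2)^q\Big(1-\frac{j+1}m\Big)^m\ge C^{-1}m^{-j-(j+q)\eta}.
$$

The expected number of good copies is thus at least $C^{-1}m^{\gamma_j-(2j+q+1)\eta}$.

Say that two good copies *conflict* if some sample string touches both. Let $Z$ be the largest size of a family of good copies without conflicts. A good copy can be rebuilt from any of its vertices by following sample strings through vertices of count at most $\max\{j,r\}$. So each vertex lies in boundedly many good copies, and each good copy conflicts with boundedly many others. For small $\eta$ this gives $\mathbb EZ/m^\beta\to\infty$.

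The Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z^{(i)})_+^2$, where $Z^{(i)}$ is computed after replacing $X_i$ by an independent draw $X_i'$. Fix an optimal family for the original sample. Its members touched by neither $X_i$ nor $X_i'$ remain good and free of conflicts, so at most three members are lost. At most $CZ$ of the $X_i$ touch the family, and each $X_i'$ does so with conditional probability at most $(j+1)Z/m$. Hence $\operatorname{Var}Z\le C\,\mathbb EZ$, and w.h.p. $Z\ge m^\beta$.

The submatrix of $\hat N$ on the vertices of the family is block diagonal with $Z$ blocks. Each block dominates the biadjacency block of $M_T$ entrywise, so it has norm at least $\tau_j$. Since passing to a submatrix cannot increase singular values, $\hat\rho_Z\ge\tau_j$. □

**Proof of Theorem 1.** Since $\gamma_{k+1}<0$, Lemma 1.4 gives $\|F\|\le\tau_k$ w.h.p., and (a) follows from Lemma 1.3. This also proves (b) when $k=0$. When $k\geq1$, the hypothesis of (b) gives $\gamma_k>0$. Lemma 1.5 then shows that w.h.p. $\hat\rho_i\ge\tau_k$ for each fixed $i$, and in particular $\|\hat N-N\|\ge\hat\rho_{n+1}\ge\tau_k$. In (c), the upper bound follows from Lemmas 1.3 and 1.4, and the lower bound from Lemma 1.5. □

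The formulas for $\tau_j$ say that stars are extremal. For unweighted adjacency matrices this is classical [Lovász and Pelikán, 1973]. Here the weights penalize large degrees, so a separate argument is needed.

**Lemma 1.6.** *For $j\ge1$ we have $\tau_j^2\le j/((1+\kappa)(j+\kappa))$, with equality if $r=1$. We also have $\tau_j\le\sqrt j/(r+\kappa)$, with equality if $r\ge j$.*

**Proof.** The star with $j$ edges attains both values in the stated cases. The second bound follows by taking the Frobenius norm of the biadjacency block.

For the first bound, monotonicity lets us assume that $r=1$ and that $T$ has exactly $j$ edges. For adjacent $z,z'$, let $n_{zz'}$ be the number of vertices on the side of $z'$ when the edge $zz'$ is deleted. Put $g_{zz'}=1+\kappa n_{zz'}/j$. Since $\sum_{z'\sim z}n_{zz'}=j$ and $n_{zz'}+n_{z'z}=j+1$, we have

$$
\sum_{z'\sim z}g_{zz'}=\deg z+\kappa,\qquad g_{zz'}g_{z'z}\ge(1+\kappa)(1+\kappa/j)=:\mu^{-2}.
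$$

For every vector $\phi$, summing over the edges gives

$$
\sum_{zz'}2|\phi_z\phi_{z'}|\le\mu\sum_{zz'}\big(g_{zz'}\phi_z^2+g_{z'z}\phi_{z'}^2\big)=\mu\sum_z(\deg z+\kappa)\phi_z^2 .
$$

Thus $\|M_T\|\le\mu$. □

It remains to pass from singular values to the learned automaton. The last lemma shows that, away from ties, spurious singular vectors affect the limit only by displacing true ones.

**Lemma 1.7.** *Let $0<y\le y'$, and suppose that no $\rho_i$ lies in $[y,y']$. If w.h.p. $\hat\rho_d\ge y$ and $\hat\rho_{d+1}\le y'$, then $\hat f(x)\to f_y(x)$ for every $x$.*

**Proof.** Since $\sum_vc(uwv)\le a(u)$ and $\sum_uc(uwv)\le b(v)$, the Cauchy–Schwarz inequality gives $\|\hat N_w\|\le1$.

Fix $v$ with $s(v)>0$; the other columns vanish almost surely. The column $\hat N_we_v$ converges entrywise to $N_we_v$ almost surely. Its squared entries are bounded by $c(uwv)/b(v)$, which converges in $\ell^1$ because the empirical distribution does. So the column converges in $\ell^2$. The same holds for rows. With the norm bound, this shows that $\hat N_w\to N_w$ and $\hat N_w^\top\to N_w^\top$ strongly, that is, on every fixed vector.

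W.h.p. we have $\|\hat R\|\le1/y$. Let $(\rho,\phi,\psi)$ be a singular triple of $N$, with $N\psi=\rho\phi$ and $\rho>y'$. The operator $\hat R\hat N$ projects onto the retained right singular vectors, so

$$
(\rho^2-y'^2)\,\|(I-\hat R\hat N)\psi\|\le\|(\rho^2I-\hat N^\top\hat N)\psi\|\to0 .
$$

Therefore $\hat R\phi=\rho^{-1}\hat R\hat N\psi+o(1)\to\psi/\rho$.

Suppose instead that $NN^\top\phi=\rho^2\phi$ with $0\le\rho<y$. The operator $\hat N\hat R$ projects onto the retained left singular vectors, so

$$
(y^2-\rho^2)\,\|\hat N\hat R\phi\|\le\|(\hat N\hat N^\top-\rho^2I)\phi\|\to0 .
$$

Therefore $\hat R\phi=\hat R\hat N\hat R\phi\to0$.

Every vector is a finite sum of vectors of these two kinds. Thus $\hat R$ converges strongly to the truncated pseudoinverse defining $f_y$. Products of bounded, strongly convergent operators converge strongly, so (1) converges to $f_y(x)$. □

**Proof of Theorem 2.** For (a), combine Theorem 1(a) with Lemma 1.7, taking $y=y'\in(\tau_k,\rho_n)$.

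For (b), Lemma 1.5 gives $\hat\rho_d\ge\tau_j$ w.h.p. Now apply Lemma 1.4 with $j+1$ in place of $j$. If $\gamma_{j+1}<0$, then w.h.p. $F$ has no singular value above $\tau_j$. Otherwise, for small $\eta$, w.h.p. it has at most $m^{\gamma_{j+1}+\eta}\le d-n$ of them. In both cases Lemma 1.3 gives $\hat\rho_{d+1}\le\tau_j+o(1)$. Apply Lemma 1.7 with $y=\tau_j$ and $y'$ slightly larger. The criterion for consistency is the last statement of Lemma 1.1. □

## 2 Consequences for Implementations

This section applies the analysis to three choices made in practice: the model size, the basis size, and the treatment of small counts.

### 2.1 Model Size

Balle et al. [2014] select $d$ by a grid search. The following example shows that a search over a bounded range cannot in general repair the method.

Consider the HMM with states and symbols $\pm1$ and a uniform initial state. At each step it stops with probability $1/10$. Otherwise it emits its state with probability $(1+\zeta)/2$ and the opposite symbol with the remaining probability, where $0<\zeta\le1/2$. It then keeps its state with probability $3/4$. This HMM meets the conditions under which Balle et al. prove the tensor method consistent.

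**Proposition 2.1.** *Suppose that $\kappa>0$ and $2\zeta^2/(3+\zeta^2)<1/(r+\kappa)$. For any choice of $1\le d\le m^{5/7}$, possibly depending on the sample,*

$$
\hat f(x)\to\tfrac1{10}\big(\tfrac9{20}\big)^{|x|}\qquad\text{for every }x .
$$

*The hypothesis holds for $\kappa=5$, $r=1$ and $\zeta=1/2$.*

The limit is a sequence of fair coin tosses of geometric length. All dependence between the symbols is lost.

**Proof.** Let $Q$ give the word probabilities of the same stationary process without stopping. Then $p(x)=s(x)=(9/10)^{|x|}Q(x)=10f(x)$. Let $\xi(v)$ be the conditional mean of the initial state given the word $v$. Reversibility and the Markov property give

$$
N(u,v)=\sqrt{f(u)f(v)}\,\Big(1+\tfrac12\xi(u^{\mathrm{rev}})\xi(v)\Big).
$$

The distribution $f$ is invariant under reversal, and $\xi$ has mean zero under $f$. So $n=2$, both leading singular vectors equal $\sqrt f$, and $\rho_2=\frac12\sum_vf(v)\xi(v)^2$.

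Bayes' rule gives

$$
\frac{Q(\sigma v)}{Q(v)}=\frac{1+\sigma\zeta\xi(v)/2}2,\qquad \xi(\sigma v)=\frac{\sigma\zeta+\xi(v)/2}{1+\sigma\zeta\xi(v)/2}.
$$

It follows that

$$
\sum_\sigma\frac{Q(\sigma v)}{Q(v)}\big(1-\xi(\sigma v)^2\big)=\frac{(1-\zeta^2)(1-\xi(v)^2/4)}{1-\zeta^2\xi(v)^2/4}\ge(1-\zeta^2)\Big(1-\frac{\xi(v)^2}4\Big).
$$

By induction on $\ell$, we get $\sum_{|v|=\ell}Q(v)\xi(v)^2\le4\zeta^2/(3+\zeta^2)$. Hence $\rho_2\le2\zeta^2/(3+\zeta^2)<1/(r+\kappa)=\tau_1$.

The ratio $Q(\sigma v)/Q(v)$ lies in $[3/8,5/8]$. For $t<1$, concavity therefore gives

$$
\sum_\sigma f(\sigma v)^t\ge\big((27/80)^t+(45/80)^t\big)f(v)^t .
$$

At $t=6/7$ the factor exceeds $1.004$. Thus $\theta>6/7$ and $\gamma_1>5/7$.

Lemma 1.5 now gives $\hat\rho_d\ge\tau_1$ w.h.p. Theorem 1(a) and Lemma 1.6 give $\hat\rho_{d+1}\le\hat\rho_2\le(1+\kappa)^{-1/2}+o(1)$. By Lemma 1.7, $\hat f$ converges to the rank-one truncation. Its initial and final weights are $1/\sqrt{10}$, and its weight for each symbol $\sigma$ is

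$$
\tfrac1{10}\sum_{u,v}f(u\sigma v)=\tfrac1{20}\,\mathbb E|X_1|=\tfrac9{20}.\qquad\square
$$

### 2.2 Basis Size

Balle et al. [2014] keep the $K=10000$ most frequent prefixes and suffixes for their whole-string method. Our inconsistency results do not apply to a fixed $K$ as $m\to\infty$. The next result shows that they take effect at $K=m^{\theta+o(1)}$.

**Proposition 2.2.** *Let the basis consist of the $K$ most frequent observed prefixes and suffixes, or all of them if there are fewer. Fix $\eta>0$.*

*(a) If $K\ge m^{\theta+\eta}$, then w.h.p. this is the basis with cutoff $r=1$.*

*(b) If $K\to\infty$ and $K\le m^{\theta-\eta}$, then $\|\hat N-N\|\to0$, and the method with $d=n$ is consistent.*

**Proof.** For $t\in(\theta,1)$, the expected number of observed prefixes is at most $\sum_u\min\{1,mp(u)\}\le Cm^t$. The same holds for suffixes, which proves (a).

For (b), apply Lemma 1.2 at scale $\epsilon=m^{\delta-1}$, with $\delta$ small and the exponent $\eta$ of that lemma smaller still. It supplies more than $K$ prefixes, and more than $K$ suffixes, with expected counts at least $m^{\delta/2}$. For every fixed $r$, w.h.p. all their counts are at least $r$. The matrix on the present basis is then a restriction of the matrix with cutoff $r$.

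Any fixed $u$ with $p(u)>0$ belongs to the basis w.h.p. Indeed, at most $\sum_{u'}a(u')/a(u)$ prefixes are as frequent as $u$, and this ratio converges to a finite limit. The same holds for suffixes, so the restriction of $N$ to the basis converges to $N$.

Theorem 1(a) and Lemma 1.6 now give $\|\hat N-N\|\le\sqrt k/(r+\kappa)+o(1)$, and $r$ is arbitrary. The proof of Lemma 1.7 applies to this basis with $y=y'=\rho_n/2$, and gives consistency. □

### 2.3 Smoothing and Singletons

In the proof of Lemma 1.4, every nonzero entry of $F$ comes from a string seen exactly once. This suggests computing $\hat R$ from

$$
\tilde N(u,v)=\hat N(u,v)\,\mathbf 1[c(uv)\ge2],
$$

and leaving the other terms of (1) unchanged. Discarding singletons is an old device in $n$-gram modelling [Katz, 1987]. Here it removes the noise floor for every language, including those with critical exponents, and even when $\kappa=0$.

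**Theorem 3.** *Under Assumption 1, the following hold for every $\eta>0$.*

*(a) W.h.p. $\|\tilde N-N\|_F\le m^{-(1-\theta)/2+\eta}$. The modified method with $d=n$ is consistent.*

*(b) If $\theta>0$, then w.h.p. every matrix $M$ whose rows vanish at unobserved prefixes satisfies $\|M-N\|\ge m^{-(1-\theta)/2-\eta}$.*

*(c) If $\theta>1/2$, then w.h.p. $\|\hat N-N\|\ge m^{-(1-\theta)/(3-\theta)-\eta}$ simultaneously for all $\kappa\ge0$.*

For $\theta>0$, the matrix $\tilde N$ therefore has the best possible error exponent among estimators of $N$ supported on the observed basis. For $\theta>1/2$, no tuning of $\kappa$ gives $\hat N$ that exponent.

**Proof.** By the Chernoff bound, w.h.p. $a(u)\ge mp(u)/2$ for all $u$ with $mp(u)\ge C\log m$, and similarly for suffixes. Observed prefixes and suffixes have count at least one, so w.h.p. all of them satisfy

$$
a(u)\ge\frac{mp(u)}{C\log m},\qquad b(v)\ge\frac{ms(v)}{C\log m}. \tag{9}
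$$

(a) Fix $t\in(\theta,1)$ and a small $\delta>0$, and put $\epsilon=m^{\delta-1}$. By (3), we have $\sum_{u,v}f(uv)^t<\infty$ and $N(u,v)^2\le Cf(uv)$. So the pairs with $f(uv)\le\epsilon$ contribute at most $C\epsilon^{1-t}$ to $\|N\|_F^2$. On the event (9),

$$
\tilde N(u,v)^2\le C\log^2m\cdot\frac{c(uv)(c(uv)-1)}{m^2p(u)s(v)},
$$

and the fraction has expectation at most $N(u,v)^2$. Hence w.h.p. these pairs contribute at most $\epsilon^{1-t}\log^3m$ to $\|\tilde N-N\|_F^2$.

At most $C\epsilon^{-t}$ pairs have $f(uv)>\epsilon$. Since $p(u),s(v)\ge f(uv)$, the Chernoff bound shows that w.h.p., for all these pairs, the numbers $c(uv)$, $a(u)+\kappa$ and $b(v)+\kappa$ equal $mf(uv)$, $mp(u)$ and $ms(v)$ up to relative error $C\sqrt{\log m/(mf(uv))}$. In particular, none of these entries is discarded. Each has squared error at most

$$
CN(u,v)^2\,\frac{\log m}{mf(uv)}\le\frac{C\log m}m,
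$$

so together they contribute at most $C\epsilon^{1-t}\log m$. Taking $t-\theta$ and $\delta$ small proves the bound.

The rank-$n$ truncated pseudoinverse of $\tilde N$ therefore converges in norm to $N^+$. The other terms of (1) converge as in the proof of Lemma 1.7, which gives consistency.

(b) We have $N\sqrt s=\sqrt p$ and $\|\sqrt s\|\le C$. Take the set $U$ of Lemma 1.2 at scale $\epsilon$, with a small exponent $\eta'$. Its mass satisfies

$$
\mu:=\sum_{u\in U}p(u)\ge\epsilon^{1-\theta+2\eta'}/C. \tag{10}
$$

Choose $\epsilon=1/(m\log m)$. The observed members of $U$ have expected mass at most $m\epsilon\mu=\mu/\log m$, so w.h.p. the unobserved members have mass at least $\mu/2$. Then $\|(M-N)\sqrt s\|^2\ge\mu/2$ for every such $M$, and (10) gives the claim.

(c) Let $\kappa_*=m^{(1-\theta)/(3-\theta)}$. Since $\gamma_1>0$, Lemma 1.5 applies with $j=1$. The event used in its proof does not depend on $\kappa$ in this case. So w.h.p., for all $\kappa\le\kappa_*$,

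$$
\|\hat N-N\|\ge\hat\rho_{n+1}\ge\frac1{r+\kappa_*}.
$$

For $\kappa>\kappa_*$, take $U$ at scale $\epsilon=\kappa_*/(m\log^2m)$ and let $\phi=\sqrt p\,\mathbf 1_U$. Then $\|\phi\|^2=\phi^\top N\sqrt s=\mu$. On the event (9),

$$
\phi^\top\hat N\sqrt s\le\sum_{u\in U}\sqrt{\frac{p(u)}{\kappa_*}}\sum_{v\in S}c(uv)\sqrt{\frac{s(v)}{b(v)}}\le\frac C{m\sqrt{\log m}}\sum_{u\in U}a(u).
$$

The right-hand side does not depend on $\kappa$, and its expectation is $C\mu/\sqrt{\log m}$. So w.h.p. it is at most $\mu/2$, and $\|\hat N-N\|\ge\sqrt\mu/C$ for all $\kappa>\kappa_*$. Since $\epsilon=m^{-2/(3-\theta)}/\log^2m$, the claim follows from (10). □
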